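# Explicit block restricted isometries with the optimal number of measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recovery guarantees for block-sparse signals, with or without a perturbation of the measurement matrix, usually assume the block-restricted isometry property (BRIP). For long blocks of length $d$, random matrices have the BRIP of order $K$ with $O(Kd)$ rows, whereas the best published explicit constructions need $K^{3/2+o(1)}d$ rows. We close this gap for blocks of quasi-polynomial length. For any number $N$ of blocks, any $K\le N$ and any $d\ge\exp(\operatorname{polylog}(K\log N/\delta))$, we construct in deterministic polynomial time a matrix with

$$\delta_K\le\delta\qquad\text{and}\qquad n\le C\delta^{-3}Kd\ \text{ rows}.$$

For fixed $\delta$ this is optimal up to a constant factor, also when $K$ is proportional to $N$. The main tool is an explicit family of matrices that satisfies the free Khintchine inequality, with an absolute constant, for all matrix coefficients of a prescribed size. We also obtain explicit restricted isometries of optimal order for wide low-rank matrices. As a consequence, $O(Kd)$ deterministic measurements give stable recovery under a matrix perturbation of constant relative size.

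**Keywords:** Compressed sensing, block sparsity, block-restricted isometry property, deterministic construction, perturbed measurement matrix, noncommutative Khintchine inequality

**MSC 2020:** 94A12, 15A60, 46L54, 68Q87

## 1 Introduction

Compressed sensing reconstructs a structured signal $x$ from a small number of measurements $\hat y=Ax+v$, where $v$ is noise. Often the decoder knows only an approximation $\hat A=A+E$ of the measurement matrix. This is the completely perturbed model of Herman and Strohmer [11].

In many applications $x\in\mathbb C^{Nd}$ consists of $N$ blocks $x[1],\dots,x[N]\in\mathbb C^d$, of which at most $K$ are nonzero. Such a signal is called block $K$-sparse. The standard decoders are mixed $\ell_2/\ell_1$ minimization [8] and block orthogonal matching pursuit (BOMP) [7]. Their analysis uses the block-restricted isometry constant $\delta_K$ of $A\in\mathbb C^{n\times Nd}$, which is the least $\delta$ such that

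$$(1-\delta)\|x\|_2^2\le\|Ax\|_2^2\le(1+\delta)\|x\|_2^2\quad\text{for all block $K$-sparse }x.\tag{1.1}$$

Eldar and Mishali [8] proved stable recovery by $\ell_2/\ell_1$ minimization when $\delta_{2K}<\sqrt2-1$. Wen et al. [21] proved support recovery by BOMP when $\delta_{K+1}<1/\sqrt{K+1}$. Liu, Zhang, Qiu, Li and Leng [15] treated a perturbation of relative size $\epsilon_A$ under the condition

$$(1+\delta_{K+1})(1+\epsilon_A)^2<1+\frac1{\sqrt{K+1}}.\tag{1.2}$$

To use any of these guarantees, one needs a matrix that is known to satisfy (1.1). Necessarily $n\ge Kd$. For fixed $\delta$, a Gaussian matrix with $n=O(Kd+K\log(N/K))$ succeeds with high probability [8], but no efficient method is known to verify a given sample.

Explicit constructions have stayed far from this bound. Coherence estimates, as in DeVore [6], need about $K^2d$ rows. This is the square-root bottleneck. For $d=1$, Bourgain et al. [2] lowered the exponent $2$ slightly, and Kümmerle and Mixon [14] recently reached $3/2+o(1)$, both in a restricted range of $N$. Tensoring with $I_d$ carries these results over to blocks. Iverson and Miller [13] studied the deterministic block problem directly. Their ensembles beat the coherence bound by a factor of about $\sqrt2$, with a compression ratio that tends to one.

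We show that long blocks remove the bottleneck entirely. Our first result gives explicit matrices with the BRIP of order $K$ and $O(Kd)$ rows for every $K\le N$, once $d$ is quasi-polynomial in $K\log N$. Our second result, on which the first rests, is a deterministic finite-dimensional form of the Khintchine inequality of Haagerup and Pisier [9]. Our third result extends the first to low-rank matrices. Lastly, we derive unconditional guarantees in the completely perturbed model.

The starting point is a pseudorandom family of matrices indexed by seeds. For each support only a few seeds are bad, and a long block has room to use all seeds at once. The difficulty is to keep a signal from concentrating on the bad seeds without paying for this in rows.

We use several known ideas for this purpose. Shrinking a bad set by sum-product or incidence estimates comes from the condensers of Barak et al. [1] and Zuckerman [22]. Spreading a vector by unbiased bases combined with pseudorandom graphs is due to Indyk [12]. Our moment estimate follows Buchholz [3] and Haagerup and Thorbjørnsen [10], and we thin out sample spaces by Maurey's argument [17]. We combine these tools in two iterations. The first reduces the Khintchine constant for $g$ variables to $g^\varepsilon$. The second replaces $g$ variables by $\sqrt g$ variables at a cost of only $1+g^{-c}$, and so removes the remaining loss.

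Section 2 contains the notation and the lemmas. Section 3 states the main results, Section 4 compares them with other constructions, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Notations and preliminaries

**Notation.** We write $[g]=\{1,\dots,g\}$, $\|\cdot\|$ for the spectral norm, $\tau$ for the normalized trace, and $E_{ji}$ for the matrix units. Let $Z_q$ be the diagonal matrix of the $q$-th roots of unity. Then $\tau(Z_q^{-i}Z_q^{j})=\delta_{ij}$ for $i,j\in[q]$. Tensor factors are reordered without comment.

The symbol $\operatorname{qp}(k)$ stands for a bound of the form $\exp(C\log^Ck)$. Running times count arithmetic operations and Hermitian eigendecompositions. The latter serve only to test norms, to flatten a spectrum, and to find subspaces on which a quadratic form is large. Approximations with polynomially many bits therefore suffice.

We use the standard sample space of size at most $(2L)^{2h}$ for $L$ uniform, $2h$-wise independent signs. It is obtained by evaluating polynomials of degree less than $2h$ over a field of characteristic two.

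A *$g$-tuple* $\mathbf M=(M_1,\dots,M_g)$ consists of matrices of one shape. Its *size* is the larger of their numbers of rows and columns. It is *contractive* if all $\|M_i\|\le1$. A tuple of square matrices is *orthonormal* if $\tau(M_i^*M_j)=\delta_{ij}$. Put

$$\mathbf M\cdot\mathbf H=\sum_iM_i\otimes H_i,\qquad \mathbf M\odot\mathbf H=(M_i\otimes H_i)_{i\le g},$$

$$\sigma(\mathbf M)=\max\Big\{\Big\|\sum_iM_i^*M_i\Big\|,\ \Big\|\sum_iM_iM_i^*\Big\|\Big\}^{1/2}.$$

**Definition 2.1.** The Khintchine constant $\Lambda_w(\mathbf H)$ is the supremum of $\|\mathbf M\cdot\mathbf H\|$ over all tuples $\mathbf M$ of size at most $w$ with $\sigma(\mathbf M)\le1$.

We first record some elementary facts and two known results.

**Lemma 2.2.**

(a) $\sigma(\mathbf M\odot\mathbf H)\le\sigma(\mathbf M)\max_i\|H_i\|$ and $\max_i\|H_i\|\le\Lambda_w(\mathbf H)\le\sqrt g\max_i\|H_i\|$.

(b) If $N_l=\sum_ic_{li}M_i$ for a scalar matrix $c$, then $\sigma(\mathbf N)\le\|c\|\sigma(\mathbf M)$.

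(c) If $P_j\succeq0$, then $\|\sum_jC_j\otimes P_j\|\le\max_j\|C_j\|\,\|\sum_jP_j\|$.

(d) If all $\tau(H_i^*H_i)=1$, then $(H_i\otimes Z_g^i)_i$ is orthonormal and has the same Khintchine constants as $\mathbf H$.

*Proof.* The number $\sigma(\mathbf M)$ is the larger of the norms of the block column and the block row formed by the $M_i$. This gives (a) and (b). In (c), the sum equals $V^*\operatorname{diag}(C_j\otimes I)V$, where $V$ is the block column of the $I\otimes P_j^{1/2}$. In (d), the new factor produces a direct sum in which the coefficients are multiplied by phases. $\square$

**Lemma 2.3** (Buchholz [3]). *For Hermitian $M_1,\dots,M_g$ and every pairing $\pi$ of $[2h]$,*

$$\Big|\sum\operatorname{tr}(M_{i_1}\cdots M_{i_{2h}})\Big|\le\operatorname{tr}\Big(\sum_iM_i^2\Big)^h,$$

*where the first sum runs over the index sequences that are constant on the pairs of $\pi$.*

**Lemma 2.4.** *Let $p$ be prime, and let $I$ be the number of incidences between $m$ points and $m$ lines of $\mathbb F_p^2$. Then $I\le m^2/p+m\sqrt p$ (Vinh [19]). If $m^{11}\ll p^{15}$, then $I=O(m^{22/15})$ (Stevens and de Zeeuw [18, Theorem 3]).*

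The remaining lemmas are proved in Appendix A. Their constants may depend on the small parameters $\eta,\gamma,\varepsilon,\zeta$, but never on $g$, $w$ or $h$. The constants $c_0,c_1\ge1$ are absolute.

**Lemma 2.5.** *Let $h$ be even, let $2\le h\le r\le m$, and let $J\in\mathbb R^{k\times r}$ have orthonormal columns. Let $Y_1,\dots,Y_g$ be $m\times k$ matrices with entries $\pm m^{-1/2}$, whose signs are uniform and jointly $2h$-wise independent. For $\mathbf M$ of size at most $w$, put $X=\sum_iM_i\otimes Y_iJ$. Then*

$$\mathbb E\operatorname{tr}\Big(X^*X-\sum_iM_i^*M_i\otimes I_r\Big)^h\le2wr\Big(c_0\,\sigma(\mathbf M)^2\sqrt{r/m}\Big)^h.$$

The next lemma supplies the seeds. Its failure probability is a fixed negative power of the number of seeds, even when $g$ is bounded and $w$ is huge.

**Lemma 2.6.** *Let $0<\eta\le1/4$, let $g$ be sufficiently large, let $1\le Q\le g$, and let $h\ge4/\eta$ be even. In time $(gh)^{O(h)}$ one can compute a prime $p\in[g^{6h},2g^{6h}]$ and $h\times h$ matrices $U_{a,i,l}(s)$, where $a\in[Q]$, $i,l\in[g]$ and $s\in\mathbb F_p^2$, with the following properties.*

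(i) *Every $U=U_{a,i,l}(s)$ satisfies $\tau(U^*U)=1$ and $\|U\|\le g^\eta$. The block matrices $g^{-1/2}[U_{a,i,l}(s)]_{i,l}$ and $g^{-1/2}[U_{a,i,l}(s)]_{l,i}$ also have norm at most $g^\eta$.*

(ii) *For a $g^2$-tuple $\mathbf M=(M_{il})$ of size at most $w$, put $X_a(s)=\sum_{i,l}M_{il}\otimes U_{a,i,l}(s)$ and*

$$\Delta=\frac1Q\sum_aX_a^*X_a-\sum_{i,l}M_{il}^*M_{il}\otimes I,\qquad \Delta'=\frac1Q\sum_aX_aX_a^*-\sum_{i,l}M_{il}M_{il}^*\otimes I.$$

*For every $\lambda>0$, all but a fraction $w(c_1/\lambda)^h$ of the seeds $s$ satisfy*

$$\max\{\|\Delta\|,\|\Delta'\|\}\le\lambda\,\sigma(\mathbf M)^2/\sqrt Q.$$

**Lemma 2.7.** *For $0<\gamma\le1/45$ there are constants $\ell\ge1$ and $C$ with the following property. Given $g\ge2$ and a prime $p\ge g^C$, one can compute in time $p^{O(1)}$*

- *sets $\Omega_0=\mathbb F_p^2,\Omega_1,\dots,\Omega_\ell$ of cardinality at most $p^C$,*
- *maps $f_{j,y}:\Omega_{j+1}\to\Omega_j$ for $0\le j<\ell$ and $y\in[g]$,*
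- *for each $z\in[g]$, the rank-one projections $P_{z,x}$, $x\in\Omega_\ell$, of an orthonormal basis of $\mathbb C^{\Omega_\ell}$.*

*Let $T_0\subseteq\Omega_0$ have at most $p^{2(1-\gamma)}$ elements. Let $T_{j+1}$ be the set of $x\in\Omega_{j+1}$ such that $f_{j,y}(x)\in T_j$ for at least two values of $y$. Then*

$$\Big\|\sum_{z\in[g]}\sum_{x\in T_\ell}P_{z,x}\Big\|\le2.\tag{2.1}$$

Together, the last two lemmas give a tuple that damps a worst-case norm by a small power of $g$.

**Lemma 2.8.** *For $0<\varepsilon\le1/2$ there is $\beta>0$ such that, for every $\zeta>0$, the following holds with some constant $C$. Given $w\ge g\ge C$, one can compute in time $\operatorname{qp}(w)$ a contractive $g$-tuple $\mathbf G$ of size at most $w^C$. The number $\tau(G_i^*G_i)$ is independent of $i$ and at least $g^{-\zeta}$. Every $\mathbf M$ of size at most $w$ satisfies*

$$\|\mathbf M\cdot\mathbf G\|\le g^\varepsilon\sigma(\mathbf M)+g^{-\beta}\nu(\mathbf M),\tag{2.2}$$

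*where $\nu(\mathbf M)$ is the supremum of $\|\mathbf M\cdot\mathbf B\|$ over contractive tuples $\mathbf B$ of size at most $g\log^Cw$.*

Since $\beta$ does not depend on $\zeta$, this estimate can be iterated.

**Lemma 2.9.** *For $0<\varepsilon\le1$ there is $C$ such that, given $w\ge g\ge C$, one can compute in time $\operatorname{qp}(w)$ an orthonormal $g$-tuple $\mathbf H$ of size at most $w^C$ with $\Lambda_w(\mathbf H)\le g^\varepsilon$.*

The last lemma reduces the number of variables almost without loss.

**Lemma 2.10.** *There are absolute constants $c,C>0$ with the following property. Given $w\ge g\ge C$, one can compute in time $\operatorname{qp}(w)$ a number $g'\le\sqrt g$ and $g$-tuples $\mathbf L_1,\dots,\mathbf L_{g'}$ of square matrices of a common size at most $w^C$. They satisfy $\sum_b\tau(L_{b,i}^*L_{b,i})=1$ for each $i$, and*

$$\sigma(\mathbf M\cdot\mathbf L_1,\dots,\mathbf M\cdot\mathbf L_{g'})\le(1+g^{-c})\,\sigma(\mathbf M)$$

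*for every $\mathbf M$ of size at most $w$.*

## 3 Main theoretical results

The results of this section are proved in Appendix B.

**Theorem 3.1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $N\ge2$, $1\le K\le N$, $0<\delta<1$ and*

$$d\ge\exp\Big(C\log^C\frac{6K\lceil\log_2N\rceil}{\delta}\Big),\tag{3.1}$$

*the algorithm computes, in time polynomial in $Nd$, a matrix $A\in\mathbb C^{n\times Nd}$ with*

$$\delta_K\le\delta\qquad\text{and}\qquad n\le C\delta^{-3}Kd.$$

**Remark 3.2.** Since $\delta_K<1$ forces $n\ge Kd$, the number of rows is optimal up to a constant for each fixed $\delta$. In particular, for every $\alpha\in(0,1)$, we obtain explicit matrices with at most $\alpha Nd$ rows and the BRIP of order proportional to $\alpha N$. Blocks of unequal lengths $d_i\le d$ are covered by deleting columns. For real signals, stacking the real and imaginary parts of $A$ gives a real matrix with $2n$ rows.

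**Theorem 3.3.** *There is an absolute constant $\kappa$ such that, given $k\ge3$, one can compute deterministically in time $\operatorname{qp}(k)$ an orthonormal tuple $H_1,\dots,H_k$ of size $\operatorname{qp}(k)$ with*

$$\Big\|\sum_{i=1}^kM_i\otimes H_i\Big\|\le\kappa\max\Big\{\Big\|\sum_iM_i^*M_i\Big\|,\ \Big\|\sum_iM_iM_i^*\Big\|\Big\}^{1/2}\tag{3.2}$$

*for all matrices $M_i$ of a common shape with at most $k$ rows and columns.*

**Remark 3.4.** The generators of a free group, in the regular representation, satisfy (3.2) with $\kappa=2$ for coefficients of any size [9]. In finite dimension some bound on the size is necessary, as the choice $M_i=\overline{H_i}$ shows.

The closest deterministic results are those of O'Donnell and Wu [16] and of Wang, Lau and Zhou [20], both with nearly sharp constants. In [16] the number of generators and the size of the coefficients are fixed. In [20] the coefficients are given to the algorithm. In Theorem 3.3 both parameters grow, and one tuple works for all coefficients.

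**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Given $k\ge3$, $1\le r\le k$, $0<\delta<1$ and $d\ge\exp(C\log^Ck)$, one can compute deterministically, in time polynomial in $d$, a linear map $\Phi:\mathbb C^{k\times d}\to\mathbb C^n$ with $n\le C\delta^{-3}rd$ and*

$$(1-\delta)\|X\|_F^2\le\|\Phi X\|_2^2\le(1+\delta)\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le r.$$

**Remark 3.6.** For fixed $\delta$, this matches the order $rd$ that Candès and Plan [4] obtained with Gaussian measurements.

We now return to the completely perturbed model. Let $\|\cdot\|^{(K)}$ denote the largest spectral norm of a submatrix formed by $K$ blocks of columns.

**Corollary 3.7.** *Let $2K\le N$ and $d\ge\exp(C\log^C(6K\lceil\log_2N\rceil))$, with a suitable absolute constant $C$. In both statements below, $x$ is any block $K$-sparse signal, $\hat y=Ax+v$, $\hat A=A+E$, and $\epsilon'\ge\|\hat Ax-\hat y\|_2$.*

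(a) *There is an explicit $A$ with $O(Kd)$ rows such that, whenever $\|E\|^{(2K)}\le\frac1{10}\|A\|^{(2K)}$, every minimizer $x^\star$ of $\sum_i\|z[i]\|_2$ subject to $\|\hat Az-\hat y\|_2\le\epsilon'$ satisfies $\|x^\star-x\|_2\le23\epsilon'$.*

(b) *There is an explicit $A$ with $O(K^{5/2}d)$ rows that satisfies (1.2) with $\epsilon_A=1/(8\sqrt{K+1})$. Suppose that $\|E\|^{(K+1)}\le\epsilon_A\|A\|^{(K+1)}$ and that every nonzero block of $x$ has norm greater than $4\epsilon'$. Then BOMP, run with $\hat A$ until the residual has norm at most $\epsilon'$, returns the support of $x$.*

## 4 Comparison with other constructions

The constants in our proofs are effective but far too large for numerical experiments. Table 1 instead compares the asymptotic guarantees for fixed $\delta$. The scalar constructions [2, 6, 14] are tensored with $I_d$.

| Construction | Deterministic | Rows | Restriction |
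|---|---|---|---|
| Gaussian [8] | no | $O(Kd+K\log(N/K))$ | none |
| DeVore [6] | yes | $O(K^2d\log^2N)$ | none |
| Bourgain et al. [2] | yes | $K^{2-\varepsilon_0}d$, with $\varepsilon_0$ very small | $Nd/n$ at most a small power of $K$ |
| Kümmerle and Mixon [14] | yes | $K^{3/2+o(1)}d$ | $Nd/n=K^{o(1)}$ |
| Iverson and Miller [13] | yes | $(1-o(1))Nd$ | special $N$ and $d$ |
| Theorem 3.1 | yes | $O(Kd)$ | (3.1) |

Table 1: Matrices with the BRIP of order $K$.

## 5 Conclusion

For blocks of quasi-polynomial length, explicit matrices attain the BRIP with the same order of measurements as Gaussian matrices. Stable recovery under a perturbation of constant relative size is therefore possible with $O(Kd)$ measurements and no randomness.

The result has two limitations. The dependence on $\delta$ is $\delta^{-3}$, while random matrices give $\delta^{-2}$. The method also needs long blocks, and it does not settle the case $d=1$. Whether $O(Kd)$ rows can be reached explicitly with $d$ polynomial in $K\log N$ remains open.

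## A Appendix

Throughout, $g$ is assumed large enough in terms of the fixed small parameters whenever the statement allows it.

*Proof of Lemma 2.5.* The expectation involves at most $2h$ signs at a time, so we may take the signs fully independent. Replace $M_i$ by $\left(\begin{smallmatrix}0&M_i\\M_i^*&0\end{smallmatrix}\right)$. This preserves $\sigma$, at most doubles the size, and keeps the original centered matrix as a diagonal block of the new one. Hence we may assume that the $M_i$ are Hermitian of size at most $2w$. The centered matrix is then

$$\Delta(Y)=\sum_{i,j}M_iM_j\otimes J^T(Y_i^TY_j-\delta_{ij}I)J.$$

Let $\Gamma_i$ have independent $N(0,1/m)$ entries, and realize the signs of $Y_i$ as the signs of $\Gamma_i$. The squared entries cancel exactly in $\Delta(Y)$, and they cancel in conditional expectation in $\Delta(\Gamma)$. Thus $\mathbb E[\Delta(\Gamma)\mid Y]=\frac2\pi\Delta(Y)$. Since $h$ is even, Jensen's inequality gives

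$$\mathbb E\operatorname{tr}\Delta(Y)^h\le(\pi/2)^h\,\mathbb E\operatorname{tr}\Delta(\Gamma)^h.$$

The $\Gamma_iJ$ are independent copies of an $m\times r$ Gaussian matrix $\Gamma_0$. By Wick's formula, $\mathbb E\operatorname{tr}\Delta(\Gamma)^h$ is a linear combination of the sums in Lemma 2.3, taken over the pairings that contain no pair $\{2j-1,2j\}$. The weights are nonnegative and do not depend on $\mathbf M$. The case of a single coefficient $1$ shows that they add up to $\mathbb E\operatorname{tr}(\Gamma_0^T\Gamma_0-I)^h$. Therefore

$$\mathbb E\operatorname{tr}\Delta(\Gamma)^h\le2wr\,\sigma(\mathbf M)^{2h}\,\mathbb E\|\Gamma_0^T\Gamma_0-I\|^h.$$

With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma_0$ lie within $(\sqrt r+t)/\sqrt m$ of $1$ [5, Theorem II.13]. In that case $\|\Gamma_0^T\Gamma_0-I\|\le3(1+t/\sqrt r)^2\sqrt{r/m}$. Integrating the tail and using $h\le r$ bounds the last expectation by $(C\sqrt{r/m})^h$. $\square$

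*Proof of Lemma 2.6.* Draw all entries $\pm h^{-1/2}$ of the $U_{a,i,l}$ from a $2h$-wise independent sample space of size $(gh)^{O(h)}$. Each matrix in (i) is a normalized square sign matrix of size $h$ or $gh$. By Lemma 2.5 with a single coefficient $1$, Markov's inequality and a union bound, (i) fails with probability at most

$$4g^3h\Big(\frac{c_0}{g^{2\eta}-1}\Big)^h\le g^{3-\eta h}\le\frac12.$$

Discard the sample points at which it fails.

Let $\sigma(\mathbf M)=1$. Apply Lemma 2.5 with $r=h$ and $m=Qh$ to the block columns $Q^{-1/2}(U_{a,i,l})_a$. Apply it again with the coefficients $M_{il}^*$ and the matrices $U_{a,i,l}^T$. The mean of $\operatorname{tr}\Delta^h+\operatorname{tr}\Delta'^h$ over the remaining points is thus at most $8wh(c_0/\sqrt Q)^h$.

We now thin out the sample space in a way that does not depend on $\mathbf M$. Write $u,v$ for index pairs $(i,l)$. Then

$$\Delta=\sum_{u,v}M_u^*M_v\otimes W_{uv},\qquad W_{uv}=\frac1Q\sum_aU_{a,u}^TU_{a,v}-\delta_{uv}I,\qquad\|W_{uv}\|\le g.$$

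So $\operatorname{tr}\Delta^h$ is a linear combination of the $g^{4h}$ numbers $\tau(W_{u_1v_1}\cdots W_{u_hv_h})$, with coefficients of modulus at most $wh$. The analogous statement holds for $\Delta'$. Collect these numbers in a vector $\phi\in\mathbb R^{2g^{4h}}$. It has norm at most $\sqrt2g^{3h}$. Let $\bar\phi$ be its mean over the remaining points.

For any vector $z$, averaging shows that some point satisfies $\|z+\phi-\bar\phi\|_2^2\le\|z\|_2^2+2g^{6h}$. Take a prime $p\in[g^{6h},2g^{6h}]$ and choose $p^2$ points greedily in this way, allowing repetitions. Index them by $\mathbb F_p^2$.

Their mean differs from $\bar\phi$ by at most $\sqrt2g^{3h}/p$ in $\ell_2$, hence by at most $2g^{5h}/p\le2g^{-h}$ in $\ell_1$. The mean of $\operatorname{tr}\Delta^h+\operatorname{tr}\Delta'^h$ over the chosen points is therefore at most

$$8wh(c_0/\sqrt Q)^h+2whg^{-h}\le w(c_1/\sqrt Q)^h.$$

Markov's inequality gives (ii). $\square$

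*Proof of Lemma 2.7.* For an odd prime $p$ and $y\in\mathbb F_p$, define

$$F_y:\mathbb F_p^3\to\mathbb F_p^2,\qquad F_y(a,b,c)=(a+yb,\ c+yb^2).$$

Let $1/3\le\theta\le1-\gamma$, let $T\subseteq\mathbb F_p^2$ have at most $p^{2\theta}$ elements, and let $y\ne y'$. We claim that

$$\#\{x:F_y(x)\in T,\ F_{y'}(x)\in T\}\le C_0p^{3\theta-\gamma}\tag{A.1}$$

with an absolute constant $C_0$.

The values $(u,v)=F_y(x)$ and $(u',v')=F_{y'}(x)$ determine $x$, and they satisfy $(y-y')(v-v')=(u-u')^2$. This says that the point $(u,(y-y')v-u^2)$ lies on the line with slope $-2u'$ and intercept $(y-y')v'+u'^2$. Both parametrizations are injective. So the left side of (A.1) is at most the number of incidences between $|T|$ points and $|T|$ lines.

If $\theta\le0.68$, then $22\theta<15$, and the second bound of Lemma 2.4 gives $O(p^{3\theta-\theta/15})$, where $\theta/15\ge\gamma$. If $\theta>0.68$, the first bound gives $p^{4\theta-1}+p^{2\theta+1/2}\le2p^{3\theta-\gamma}$. This proves (A.1).

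Put $\theta_j=1-\gamma-j\gamma/6$, and let $\ell$ be the least index with $\theta_\ell\le1/3$. Let $p_0=p$, choose primes $p_{j+1}\in[p_j^{3/2},2p_j^{3/2}]$, and put $\Omega_j=\mathbb F_{p_j}^2$. Fix a map $\Omega_{j+1}\to\mathbb F_{p_j}^3$ whose fibers have at most four elements, and let $f_{j,y}$ be its composition with $F_y$.

For $C$ large we have $p^{\gamma/2}\ge4C_0g^2$ and $p\ge g^3$. If $j<\ell$ and $|T_j|\le p_j^{2\theta_j}$, then (A.1) gives

$$|T_{j+1}|\le4g^2C_0p_j^{3\theta_j-\gamma}\le p_j^{3\theta_{j+1}}\le p_{j+1}^{2\theta_{j+1}}.$$

By induction, $|T_\ell|\le p_\ell^{2/3}$.

Let $P_{z,x}$ project onto the unit vector

$$u\mapsto p_\ell^{-1}\exp\big(2\pi\mathrm i\,(z\,u\cdot u+u\cdot x)/p_\ell\big),\qquad u\in\Omega_\ell.$$

For fixed $z$ these vectors form an orthonormal basis. For different $z$ their inner products are Gauss sums of modulus $1/p_\ell$. By Gershgorin's theorem, the Gram matrix of the vectors with $x\in T_\ell$ has norm at most $1+g|T_\ell|/p_\ell\le2$. This is (2.1). $\square$

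*Proof of Lemma 2.8.* Let $\gamma=\varepsilon/26$, take $\ell$ from Lemma 2.7, and put

$$\beta=\frac{\varepsilon}{2^{\ell+3}},\qquad\eta=\min\Big\{\frac14,\frac{\zeta}{2\ell+4}\Big\},\qquad R=\lfloor g^{2\beta}\rfloor,\qquad q_j=R^{2^{\ell+1-j}}\quad(0\le j\le\ell).$$

Then

$$\prod_{j=0}^\ell q_j\le g^\varepsilon,\qquad q_j^{-1/2}\prod_{j'>j}q_{j'}^{1/2}=\frac1R.\tag{A.2}$$

In this proof we use Lemma 2.6 with $Q=1$, write $U_i=U_{1,i,1}$, and pad coefficient tuples with zeros.

*Step 1: summing known contractions.* Given square contractions $X_1,\dots,X_q$ of size $W$, with $q\le g$, we can compute contractions $B_1,\dots,B_q$ of size $O(q\log(gW))$ such that

$$\Big\|q^{-1/2}\sum_yX_y\otimes B_y\Big\|\le1,\qquad\tau(B_y^*B_{y'})=g^{-2\eta}\delta_{yy'}.\tag{A.3}$$

Indeed, the tuple $(q^{-1/2}X_y\otimes Z_q^y)_y$ has $\sigma\le1$. Apply Lemma 2.6 to it with $\lambda=g^{2\eta}-1$ and the least even $h\ge4/\eta$ for which $g^{\eta h}>qW$. The exceptional fraction is less than one. So some seed $s$, which we find by search, gives a sum of norm at most $g^\eta$. Take $B_y=g^{-\eta}Z_q^y\otimes U_y(s)$.

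*Step 2: construction.* Let $h$ be the least even integer such that $h\ge4/\eta$, $g^{\varepsilon h/4}\ge w$, and $g^{6h}$ is large enough for Lemma 2.7. Then $h=O(\log w/\log g)$. Lemma 2.6 gives a prime $p\le w^{O(1)}$ and contractions $\psi_i^0(s)=g^{-\eta}U_i(s)$, $s\in\Omega_0$. For $j<\ell$ and $x\in\Omega_{j+1}$, define

$$\psi_i^{j+1}(x)=q_j^{-1/2}\sum_{y\le q_j}\psi_i^j(f_{j,y}(x))\otimes B_{j,y},$$

and finally

$$G_i=q_\ell^{-1/2}\sum_{z\le q_\ell}\Big(\sum_{x\in\Omega_\ell}\psi_i^\ell(x)\otimes P_{z,x}\Big)\otimes B_{\ell,z}.$$

At each level, choose the matrices $B$ by Step 1, applied to the direct sum over all $i$ and, when $j<\ell$, over all $x$. By (A.3), every $\psi_i^j(x)$ and every $G_i$ is a contraction, and

$$\tau(G_i^*G_i)=g^{-2\eta(\ell+2)}\ge g^{-\zeta}.$$

The tuples $\boldsymbol\psi^j(x)$ have size at most $g\log^Cw$, and $\mathbf G$ has size at most $w^C$. The running time is $\operatorname{qp}(w)$.

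*Step 3: the estimate.* Fix $\mathbf M$, and write $\nu=\nu(\mathbf M)$ and $t_0=g^{\varepsilon/2}\sigma(\mathbf M)$. Let $T_0$ be the set of seeds with $\|\mathbf M\cdot\boldsymbol\psi^0(s)\|>t_0$. By Lemma 2.6 with $\lambda=g^\varepsilon-1$, and since $p^2\le g^{13h}$, its density is at most

$$wg^{-3\varepsilon h/4}\le g^{-\varepsilon h/2}\le p^{-2\gamma}.$$

Define $T_j$ as in Lemma 2.7, and put $t_{j+1}=q_j^{1/2}t_j+2q_j^{-1/2}\nu$.

For every $x$ we have $\|\mathbf M\cdot\boldsymbol\psi^j(x)\|\le\nu$. If $x\notin T_{j+1}$, at most one of the points $f_{j,y}(x)$ lies in $T_j$. Induction and the triangle inequality therefore give

$$\|\mathbf M\cdot\boldsymbol\psi^j(x)\|\le t_j\qquad\text{for }x\notin T_j,\ j\le\ell.$$

Now split the sum defining $\mathbf M\cdot\mathbf G$. By Lemma 2.2(c), the terms with $x\notin T_\ell$ contribute at most $q_\ell^{1/2}t_\ell$. By Lemma 2.2(c) and (2.1), the other terms contribute at most $2q_\ell^{-1/2}\nu$. Using (A.2), we obtain

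$$\|\mathbf M\cdot\mathbf G\|\le t_{\ell+1}\le g^\varepsilon\sigma(\mathbf M)+\frac{2(\ell+1)}R\,\nu.$$

This implies (2.2) for large $g$. $\square$

*Proof of Lemma 2.9.* Take $\beta$ from Lemma 2.8 for the exponent $\varepsilon/2$. Put $t=\lceil1/(2\beta)\rceil$, $\zeta=\varepsilon/(2t)$ and $v_j=w^{1+2(t-j)}$.

Start from the scalar tuple $\mathbf H^0=(1,\dots,1)$, and set $\mathbf H^j=\mathbf H^{j-1}\odot\mathbf G^j$ for $1\le j\le t$. Here $\mathbf G^j$ comes from Lemma 2.8, with the parameter $w_j$ equal to $v_j$ times the size of $\mathbf H^{j-1}$. Since $t$ is fixed, all sizes are $w^{O(1)}$. In particular, $g\log^Cw_j\le w^2$ for large $w$.

Let $\mathbf M$ have size at most $v_j$ and $\sigma(\mathbf M)\le1$. Since $\mathbf H^{j-1}$ is contractive, $\sigma(\mathbf M\odot\mathbf H^{j-1})\le1$. For contractive $\mathbf B$ of size at most $w^2$,

$$\|(\mathbf M\odot\mathbf H^{j-1})\cdot\mathbf B\|=\|(\mathbf M\odot\mathbf B)\cdot\mathbf H^{j-1}\|\le\Lambda_{v_{j-1}}(\mathbf H^{j-1}).$$

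Applying (2.2) to $\mathbf M\odot\mathbf H^{j-1}$ thus gives

$$\Lambda_{v_j}(\mathbf H^j)\le g^{\varepsilon/2}+g^{-\beta}\Lambda_{v_{j-1}}(\mathbf H^{j-1}).$$

As $\Lambda_{v_0}(\mathbf H^0)\le\sqrt g$, we get $\Lambda_w(\mathbf H^t)\le3g^{\varepsilon/2}$.

The common value of $\tau((H_i^t)^*H_i^t)$ is at least $g^{-\varepsilon/2}$. Rescale it to one and apply Lemma 2.2(d). The resulting constant is at most $3g^{3\varepsilon/4}\le g^\varepsilon$. $\square$

*Proof of Lemma 2.10.* Let $\gamma=1/260$, take $\ell$ from Lemma 2.7, and put

$$\varepsilon=\frac1{32(\ell+2)},\qquad q=\lfloor g^{8\varepsilon}\rfloor,\qquad Q=\lfloor g^{1/4}\rfloor,\qquad g'=Qq^{\ell+2}\le\sqrt g.$$

Lemma 2.9 gives an orthonormal $g$-tuple $\mathbf H$ of size $e\le w^{O(1)}$ with $\Lambda_{w^2}(\mathbf H)\le g^\varepsilon$. After tensoring with $I_q$, we may assume that $q$ divides $e$.

*Step 1: flattening.* The matrices $\Sigma=g^{-1}\sum_lH_l^*H_l$ and $\Sigma'=g^{-1}\sum_lH_lH_l^*$ have normalized trace one and norm at most $g^{2\varepsilon}$. There are unitaries $S_u,S_u'$, $u\in[q]$, such that

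$$\Big\|\frac1q\sum_uS_u^*\Sigma S_u\Big\|\le1+\frac{g^{2\varepsilon}}q,\qquad\Big\|\frac1q\sum_uS_u'\Sigma'S_u'^*\Big\|\le1+\frac{g^{2\varepsilon}}q.\tag{A.4}$$

To obtain them, sort the eigenvalues in decreasing order, cut them into $q$ consecutive groups of equal length, and permute the groups cyclically. The largest eigenvalue of each group after the first is at most the mean of the preceding group. This gives (A.4).

*Step 2: construction.* Let $h$ be the least even integer such that $h\ge4/\varepsilon$, $g^{h/180}\ge we$, and $g^{6h}$ is large enough for Lemma 2.7. Then $h=O(\log w/\log g)$, so $h\le w$. Apply Lemma 2.6 with $\eta=\varepsilon$, and then Lemma 2.7. For $x\in\Omega_\ell$ and $\mathbf y\in[q]^\ell$, put

$$s(x,\mathbf y)=f_{0,y_0}\circ\dots\circ f_{\ell-1,y_{\ell-1}}(x).$$

For $b=(a,u,\mathbf y,z)\in[Q]\times[q]\times[q]^\ell\times[q]$, define

$$L_{b,i}=\frac1{\sqrt{g'g}}\sum_{x\in\Omega_\ell}\sum_{l=1}^gS_u'H_lS_u\otimes U_{a,i,l}(s(x,\mathbf y))\otimes P_{z,x}.$$

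Since $\mathbf H$ is orthonormal, $\tau(L_{b,i}^*L_{b,i})=1/g'$. The size is $w^{O(1)}$, and the running time is $\operatorname{qp}(w)$.

*Step 3: single seeds.* Let $\mathbf M$ have size at most $w$ and $\sigma(\mathbf M)=1$. Put

$$X_a(s)=g^{-1/2}\sum_{i,l}M_i\otimes H_l\otimes U_{a,i,l}(s),\qquad D(s)=\frac1{Qq}\sum_{a,u}S_u^*X_a(s)^*X_a(s)S_u,$$

where $S_u$ acts on the factor that carries $\mathbf H$.

We can write $X_a(s)=\mathbf N\cdot\mathbf H$ with $N_l=g^{-1/2}\sum_iM_i\otimes U_{a,i,l}(s)$. The block column and the block row of $\mathbf N$ are products of those of $\mathbf M$ with the two block matrices in Lemma 2.6(i). So $\sigma(\mathbf N)\le g^\varepsilon$. As $\mathbf N$ has size at most $w^2$, it follows that

$$\|D(s)\|\le g^{4\varepsilon}\qquad\text{for every }s.\tag{A.5}$$

Next apply Lemma 2.6(ii) with $\lambda=g^{1/16}$ to the tuple $(g^{-1/2}M_i\otimes H_l)_{i,l}$. Its two sums of squares are $\sum_iM_i^*M_i\otimes\Sigma$ and $\sum_iM_iM_i^*\otimes\Sigma'$, so its $\sigma^2$ is at most $g^{2\varepsilon}$. The exceptional set $T_0$ has density at most

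$$we\,g^{-h/18}\le g^{-h/20}\le p^{-2\gamma}.$$

Together with (A.4), this gives

$$\|D(s)\|\le\theta:=1+g^{2\varepsilon}/q+2g^{2\varepsilon-1/16}\qquad\text{for }s\notin T_0.\tag{A.6}$$

*Step 4: all seeds together.* For fixed $z$ the projections $P_{z,x}$ are mutually orthogonal. Hence

$$\sum_b(\mathbf M\cdot\mathbf L_b)^*(\mathbf M\cdot\mathbf L_b)=\frac1q\sum_{z\le q}\sum_{x\in\Omega_\ell}\Big(q^{-\ell}\sum_{\mathbf y}D(s(x,\mathbf y))\Big)\otimes P_{z,x}.$$

A point outside $T_{j+1}$ is sent into $T_j$ by at most one of the maps $f_{j,y}$. So for $x\notin T_\ell$, at most a fraction $\ell/q$ of the $\mathbf y$ have $s(x,\mathbf y)\in T_0$. By (A.5), (A.6), (2.1) and Lemma 2.2(c), the last matrix has norm at most

$$\theta+(\ell+2)g^{4\varepsilon}/q\le1+g^{-\varepsilon}.$$

The same argument, with $\Delta'$, $\Sigma'$ and $S_u'$, bounds $\sum_b(\mathbf M\cdot\mathbf L_b)(\mathbf M\cdot\mathbf L_b)^*$. The lemma follows with $c=\varepsilon$. $\square$

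## B Appendix

We prove Theorem 3.3 first, since the other results depend on it.

*Proof of Theorem 3.3.* Let $g_0\ge2$ be the threshold in Lemma 2.10. For $w\ge g$ we define an orthonormal $g$-tuple $\mathbf H(g,w)$ recursively.

If $g<g_0$, take $H_i=Z_g^i$. Its Khintchine constant is at most $\sqrt{g_0}$.

Otherwise, take $\mathbf L_1,\dots,\mathbf L_{g'}$ from Lemma 2.10, let $w'$ be $w$ times their size, let $\mathbf H'=\mathbf H(g',w')$, and put

$$H_i=Z_g^i\otimes\sum_{b\le g'}L_{b,i}\otimes H_b'.$$

This tuple is orthonormal, because $\mathbf H'$ is orthonormal and $\sum_b\tau(L_{b,i}^*L_{b,i})=1$. Apart from the factor $Z_g^i$, we have $\mathbf M\cdot\mathbf H=\sum_b(\mathbf M\cdot\mathbf L_b)\otimes H_b'$. Lemmas 2.2(d) and 2.10 thus give

$$\Lambda_w(\mathbf H)\le(1+g^{-c})\,\Lambda_{w'}(\mathbf H').$$

Start from $g=w=k$. Since $g'\le\sqrt g$, there are at most $1+\log_2\log_2k$ steps. Read backwards, the values of $g$ at these steps are at least $2,2^2,2^4,\dots$. Hence

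$$\Lambda_k(\mathbf H(k,k))\le\sqrt{g_0}\prod_{j\ge0}\big(1+2^{-c2^j}\big)=:\kappa<\infty.$$

Each step multiplies $\log w$ by at most an absolute constant. All sizes and running times are therefore $\operatorname{qp}(k)$. $\square$

*Proof of Theorem 3.5.* Identify $\mathbb C^{k\times d}$ with $\mathbb C^k\otimes\mathbb C^d$. A complex subspace of dimension $r$ lies in the span of $2r$ real vectors. After replacing $r$ by $\min\{2r,k\}$, it suffices to ensure that

$$\|(J\otimes I)^*\Phi^*\Phi(J\otimes I)-I\|\le\delta\tag{B.1}$$

for every $J\in\mathbb R^{k\times r}$ with orthonormal columns.

It also suffices to treat a single width $d_0\le\operatorname{qp}(k)$ in time $\operatorname{qp}(k)$. For $d\ge d_0$, pad the input with zero columns and use $\lceil d/d_0\rceil$ copies of the map. This at most doubles the ratio $n/d$.

A map for the parameters $(kb,rb)$ and width $d_0$ is also a map for $(k,r)$ and width $bd_0$, as one sees by using $J\otimes I_b$. Taking $b$ to be the larger of $k$ and an absolute constant, we may assume that $k$ is large and $r\ge\sqrt k$. Put

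$$m=\lceil64c_0^2\kappa^4r/\delta^2\rceil,\qquad L=\lceil32\kappa^4/\delta\rceil.$$

If $m\ge k$, the identity map has the required number of rows. So assume $m<k$. Then $\delta\ge k^{-1/2}$.

*Step 1: a family that is usually accurate and always bounded.* Let $g=(mk)^2$, and take $H_1,\dots,H_g$ of size $e$ from Theorem 3.3. The matrix $\Sigma=g^{-1}\sum_lH_l^*H_l$ has normalized trace one and norm at most $\kappa^2$. Thus at least $e_1=\lceil e/(2\kappa^2)\rceil$ of its eigenvalues are at least $1/2$. Choose $R\in\mathbb C^{e\times e_1}$ with $R^*\Sigma R=I$ and $\|R\|^2\le2$. The matrices $M_l=g^{-1/2}H_lR$ satisfy

$$\sum_lM_l^*M_l=I,\qquad\sigma(\mathbf M)^2\le2\kappa^2.$$

Let $h$ be the least even integer with $2^h\ge4erL$. It is polylogarithmic in $k$, so $2\le h\le r$. Take $m\times k$ matrices $Y_1(s),\dots,Y_g(s)$ as in Lemma 2.5, where $s$ ranges over a sample space of size $\operatorname{qp}(k)$. Put

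$$\Phi_s=\sum_lY_l(s)\otimes M_l,\qquad\Delta_s=(J\otimes I)^*\Phi_s^*\Phi_s(J\otimes I)-I.$$

Let $\Xi$ be the $g\times mk$ matrix whose $l$-th row lists the signs of $Y_l$. Then $\mathbb E\|g^{-1}\Xi^T\Xi-I\|_F^2\le1$. So $\|\Xi\|\le2\sqrt g$ with probability at least $8/9$. Discard all other seeds.

The tuple $(m^{-1/2}E_{ji}J)_{j\le m,\,i\le k}$ has $\sigma=1$. By Lemma 2.2(b), the tuple $(g^{-1/2}Y_lJ)_l$ has $\sigma\le2$. Theorem 3.3 now gives $\|\Phi_s(J\otimes I)\|\le2\sqrt2\kappa$, and so

$$\|\Delta_s\|\le8\kappa^2\qquad\text{for every }J\text{ and every retained }s.\tag{B.2}$$

For fixed $J$, Lemma 2.5 and Markov's inequality bound the fraction of retained seeds with $\|\Delta_s\|>\delta/2$ by

$$4er\Big(\frac{4c_0\kappa^2\sqrt{r/m}}{\delta}\Big)^h\le4er\,2^{-h}\le\frac1L.\tag{B.3}$$

Repeat every retained seed $L$ times, so that their number is $D=Lu$ for an integer $u$.

*Step 2: an isometry that gives little weight to every small set of seeds.* Apply Theorem 3.3 with parameter $D^2$, and label $uD$ of the resulting matrices as $H'_{j,s}$, with $j\le u$ and $s\le D$. Let $e_2$ be their size, and put

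$$B=u^{-1/2}\sum_{j,s}E_{js}\otimes H'_{j,s}.$$

By (3.2), $\|B\|^2\le\kappa^2L$. Also by (3.2), the submatrix $B_T$ formed by the column blocks $s\in T$ has norm at most $\kappa$ whenever $|T|\le u$.

Moreover, $\operatorname{tr}B^*B=De_2$ and $\operatorname{rank}B\le ue_2$. The eigenvalues of $B^*B$ below $L/2$ therefore carry at most half of the trace. So the number $f$ of the other eigenvalues satisfies

$$f\ge\frac{De_2}{2\kappa^2L}.\tag{B.4}$$

Let the columns of $V\in\mathbb C^{De_2\times f}$ be corresponding orthonormal eigenvectors, and let $V_s\in\mathbb C^{e_2\times f}$ be its row blocks. Since $VV^*\preceq(2/L)B^*B$, we have

$$\sum_sV_s^*V_s=I,\qquad\Big\|\sum_{s\in T}V_s^*V_s\Big\|\le\frac2L\|B_T\|^2\le\frac{2\kappa^2}L\quad\text{for }|T|\le D/L.\tag{B.5}$$

*Step 3: the map.* Let $\Phi$ be the block column of the matrices $\Phi_s\otimes V_s$, $s\le D$. The matrix in (B.1) equals $\sum_s\Delta_s\otimes V_s^*V_s$. Split this sum according to whether $\|\Delta_s\|\le\delta/2$. By (B.2), (B.3), (B.5) and Lemma 2.2(c), its norm is at most

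$$\frac\delta2+\frac{16\kappa^4}L\le\delta.$$

The width is $d_0=e_1f$, and the number of rows is $n=Dme\,e_2$. By (B.4),

$$n/d_0\le4\kappa^4mL=O(r/\delta^3).$$

A composition of two quasi-polynomial bounds is quasi-polynomial, so $d_0$ and the running time are $\operatorname{qp}(k)$. $\square$

*Proof of Theorem 3.1.* Put $t=\lceil\log_2N\rceil$, and choose a prime $p\in[3Kt/\delta,6Kt/\delta]$. Following DeVore [6], take $N$ distinct polynomials of degree at most $t$ over $\mathbb F_p$. Let the columns of $A_0\in\mathbb R^{p^2\times N}$ be the normalized indicators of their graphs.

Two distinct columns have inner product at most $t/p$. By Gershgorin's theorem, $A_0\otimes I_d$ has $\delta_K\le\delta/3$. It maps each block $K$-sparse vector to a $p^2\times d$ matrix of rank at most $K$.

Take $\Phi$ from Theorem 3.5 with $k=p^2$, $r=K$ and accuracy $\delta/3$. Condition (3.1) allows this. The matrix $A=\Phi(A_0\otimes I_d)$ has $O(\delta^{-3}Kd)$ rows. It satisfies (1.1), because $(1+\delta/3)^2\le1+\delta$ and $(1-\delta/3)^2\ge1-\delta$. $\square$

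*Proof of Corollary 3.7.* Suppose that $\delta_s\le a\le1/10$ and $\|E\|^{(s)}\le a\|A\|^{(s)}$. For a block $s$-sparse unit vector $z$,

$$1-3a\le\big(\sqrt{1-a}-a\sqrt{1+a}\big)^2\le\|\hat Az\|_2^2\le(1+a)^3.$$

So the constant of $\hat A$ satisfies $\hat\delta_s\le(1+a)^3-1$.

For (a), apply Theorem 3.1 with order $s=2K$ and $\delta=a=1/10$. Then $\hat\delta_{2K}\le0.331<\sqrt2-1$. Under this condition, [8, Theorem 2] gives

$$\|x^\star-x\|_2\le\frac{4\sqrt{1+\hat\delta_{2K}}}{1-(1+\sqrt2)\hat\delta_{2K}}\,\epsilon'\le23\epsilon'.$$

For (b), take $s=K+1$ and $\delta=a=1/(8\sqrt{K+1})$. Then $(1+a)^3-1\le1/(2\sqrt{K+1})$. This proves (1.2) and bounds $\hat\delta_{K+1}$. By [21], if $\hat\delta_{K+1}<1/\sqrt{K+1}$, then BOMP with the stated stopping rule recovers the support whenever all nonzero blocks have norm greater than $2\epsilon'/(1-\sqrt{K+1}\,\hat\delta_{K+1})$. Here this threshold is at most $4\epsilon'$. $\square$
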